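# Decentralized Synthesis of Signal Temporal Logic Tasks Is Undecidable for Linear Room Temperature Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assume-guarantee contracts give sufficient conditions for decentralized controllers to enforce local signal temporal logic (STL) tasks. We show that, when inputs and disturbances are bounded and controllers may have memory, no algorithmically checkable kind of contract can make such conditions necessary, even up to a margin. The obstruction occurs in stable linear networks of scalar rooms with symmetric heat exchange. Each thermostat measures only its own room and must keep it in a fixed interval forever. We construct one such building and one $\varepsilon>0$ with the following property. As the heat capacity of a single room varies, no algorithm can distinguish whether the tasks can be met with robustness $\varepsilon$ or must be violated by more than $\varepsilon$. For bounded-time tasks, with the building as input and all numbers in binary, the same question is NEXP-hard. Undecidability also holds for a cascade of two stable, fully actuated linear subsystems with polyhedral tasks. The constructed buildings are large and heterogeneous, and their interconnection graphs are designed for the purpose.

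## I. Introduction

Compositional synthesis replaces the design of one large controller by the design of many small ones. Each subsystem receives an assume-guarantee contract, and local controllers that meet compatible contracts also meet the global specification [2]. Liu, Saoud, Jagtap, Dimarogonas and Zamani [1] brought this method to STL tasks in continuous time. They turn each local task into a funnel, let every subsystem assume that its neighbors remain in their funnels, and enforce the funnels by closed-form feedback. Collaborative tasks were added in [3]. The theory in [1] allows arbitrarily large inputs, although the heaters in its first case study, a building with 1000 rooms, are bounded.

For constrained linear systems, contracts lead to convex sufficient conditions [4], [5]. When these conditions fail, one would like to enrich the contracts until they either yield decentralized controllers or show that none exist. This paper asks whether that is possible, at least up to a robustness margin.

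Room temperature regulation looks like the most favorable case. The dynamics are linear, stable and cooperative, a structure that often makes decentralized design scalable [6]. Every room is actuated and every constraint is an interval. Moreover, for a single controller with full information, a margin is known to make finite abstractions complete [7]. Nevertheless, we show that the answer is negative.

**Related work:** An exact compositional test for the invariance of a given product set was obtained recently in [8]. It verifies given dynamics and does not search over controllers.

Signaling through a linear plant makes decentralized control nonconvex [9]. A discrete version of that problem is NP-complete [10], and NP-hardness is known for feedback of restricted form [11]. For finite-state systems, distributed synthesis is undecidable [12], [13], also with local specifications [14]; see [15] for a recent result on decentralized decision making. Finite-horizon decentralized Markov decision problems are NEXP-complete [16]. In these finite-state results, the plant or the specification supplies the discrete logic. Similarly, the undecidability of linear reachability in [17] uses nonconvex input sets. We are not aware of a published undecidability result for decentralized control with linear dynamics, convex constraints and a margin.

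Our proof borrows three ideas:

- Uncertainty about timing creates long chains of indistinguishable runs [18], and such chains can encode tilings [19].
- Signals that bounded noise can confuse cannot carry a message without error [20].
- A fixed local rule can receive its input through one size parameter [21].

The new ingredient is a way of forcing discrete behavior through convex constraints on a stable linear system, and of doing so with heat exchange alone.

The contributions are as follows. All three concern bounded inputs, bounded disturbances, and controllers with arbitrary memory.

- *Unbounded time.* Synthesis with a margin is undecidable for one building with one free parameter, and for a cascade of two linear subsystems (Theorem 5.1).
- *Bounded time.* For buildings with tasks $G_{[0,T]}\psi_i$, which belong to the fragment of [1], the problem is NEXP-hard when the data are written in binary (Theorem 5.2).
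- *Contracts.* Every sound and checkable contract framework misses robustly solvable unbounded-time instances (Corollary 5.3).

For comparison, Proposition 5.4 records that funnel contracts lose nothing for memoryless Lipschitz thermostats.

## II. Preliminaries and Problem Formulation

**Notation:** $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and $\mathbf e_l$ is the $l$-th unit vector. We write $a^+=\max(a,0)$, and $\operatorname{sat}_I$ for the projection onto an interval $I$. Vector inequalities hold entrywise.

### A. Signal Temporal Logic (STL)

We need only formulae $G_{[0,T]}\psi$ with $T\le\infty$, where $\psi$ is a finite conjunction of affine predicates $\mathcal P_l(x)\ge0$. The robustness of such a formula along a trajectory is

$$\inf_{0\le t\le T}\ \min_l\ \mathcal P_l(x(t)),$$

and the robustness of a conjunction of formulae is the minimum of their robustness values [22]. The case $T=\infty$ is a funnel guarantee whose boundaries are constant.

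### B. Interconnected control systems

We consider subsystems

$$\Sigma_i:\quad C_i\dot x_i=A_ix_i+u_i+\sum_{l\ne i}A_{il}x_l+d_i \tag{1}$$

with given initial states. Here $C_i$ is a positive diagonal matrix. The input $u_i$ and the disturbance $d_i$ are measurable and take values in given compact boxes with nonempty interior. The *forcing* of $\Sigma_i$ is $\sum_{l\ne i}A_{il}x_l+d_i$.

**Definition 2.1** (Local controller). A local controller is a causal map from histories of $x_i$ to admissible inputs such that, for every bounded measurable forcing, the controlled subsystem has exactly one solution on each interval $[0,t]$.

A local controller may use the time, the whole model and unlimited memory. By uniqueness, its state and input on $[0,t]$ depend only on the forcing on $[0,t]$. Our impossibility proofs use only this property and the existence of solutions.

**Definition 2.2** (Building). A building is a network of scalar subsystems, called rooms, of the form

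$$C_j\dot x_j=-\kappa_jx_j+\sum_{l\ne j}\kappa_{jl}(x_l-x_j)+u_j+d_j, \tag{2}$$

where $C_j,\kappa_j>0$, $\kappa_{jl}=\kappa_{lj}\ge0$, $u_j\in[0,\bar u_j]$ and $|d_j|\le\bar d_j$. Room $j$ has the task $G_{[0,T]}(x_j^{\min}\le x_j\le x_j^{\max})$. Its local controller is called a thermostat.

Here $x_j$ is the temperature above that of the environment. This is the room model of [1] with an arbitrary graph, room-dependent parameters, a disturbance, and the heating power as input.

**Problem 2.3.** Given an interconnection with rational data, local tasks $G_{[0,T]}\psi_i$ and a rational $\varepsilon>0$, distinguish between the following cases.

- **Yes:** There are local controllers with a well-posed closed loop under which every trajectory has robustness at least $\varepsilon$, even if all disturbance bounds are increased by $\varepsilon$.
- **No:** For all local controllers, some trajectory has robustness less than $-\varepsilon$.

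If neither case holds, any answer is acceptable.

Section III encodes tilings in a cascade of two subsystems. Section IV turns the cascade into a building, and Section V draws the consequences.

## III. Casting Tilings as Local Tasks

The idea is as follows. A disturbance decides in which round $n$ the first subsystem starts to play a column of a tiling. The second subsystem learns $n$ only up to one round, but it must estimate the colors being played. Hence the columns for $n$ and $n+1$ must fit together, although they never occur in the same trajectory.

With convex constraints alone, the first subsystem could play averages of tiles. To exclude this, we require it to be ready at all times to transmit an alarm through noise. The constraints allow sufficient signal amplitude only near a valid discrete state.

### A. Casting tilings as curves

**Definition 3.1** (Tilings). A tile system consists of:

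- a finite set $Q$ of tiles and a relation $V\subseteq Q\times Q$;
- color maps $\operatorname{left},\operatorname{right}:Q\to\{1,\dots,n_c\}$;
- two tiles $q_{\rm seed},q_{\rm blank}$, and disjoint sets of *early* and *late* tiles.

A tiling of height $H\le\infty$ is an array $q(n,k)$, $1\le n\le k\le H$, such that $q(1,1)=q_{\rm seed}$, $q(n,n)=q_{\rm blank}$ for $n\ge2$, and

$$(q(n,k),q(n,k+1))\in V,\qquad \operatorname{right}(q(n,k))=\operatorname{left}(q(n+1,k))$$

whenever these entries exist.

Let $K\ge4$ be an integer. The tiling is *$K$-timed* if early tiles occur only in rows $k\le K$ and late tiles only in rows $k\ge K$. It is *loosely $K$-timed* if early tiles occur only for $k\le2K$ and late tiles only for $k\ge K/2$.

Fix a tile system. We associate with it a directed graph $\mathcal G$. Its *waiting* vertices are $\star$ and $[i]$, $i\in\mathbb Z_3$. Its other vertices are the triples $(q,i,r)\in Q\times\mathbb Z_3\times\{1,2\}$. There are three kinds of edges:

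- wait edges $\star\to[1]$ and $[i]\to[i+1]$;
- start edges $\star\to(q_{\rm seed},1,1)$ and $[i]\to(q_{\rm blank},i+1,1)$;
- tile edges $(q,i,r)\to(q',i,2)$ for $(q,q')\in V$.

Consider a path $v_0=\star,v_1,\dots$ whose $n$-th edge is a start edge. For $k\ge n$, the vertex $v_k$ carries the index $n\bmod 3$ and a tile $q(n,k)$. These tiles satisfy all conditions on column $n$ except the color conditions.

Each vertex $v$ has a label $\Lambda(v)=(r,h,y)$, where $y=(y^i)_{i\in\mathbb Z_3}$ and $y^i\in\mathbb R^{n_c}$. Waiting vertices have label zero. For $v=(q,i,r)$, set $h=5/4$ if $q$ is early, $h=-1/2$ if $q$ is late, and $h=0$ otherwise. Set also

$$y^i=\mathbf 1+\mathbf e_{\operatorname{left}(q)},\qquad y^{i+1}=-\mathbf 1+\mathbf e_{\operatorname{right}(q)},\qquad y^{i+2}=0 .$$

Then $\|y(v)\|\le2$ for every vertex. For $v=(q,i,r)$ and $v'=(q',i+1,r')$,

$$\|y(v)-y(v')\|=\begin{cases}2&\text{if }\operatorname{right}(q)=\operatorname{left}(q'),\\3&\text{otherwise.}\end{cases} \tag{3}$$

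Number the vertices $1,\dots,|\mathcal G|$ and identify them with their numbers. Let $\Omega=1/16$ and $R=2\pi/\Omega\approx100.5$. To each edge $v\to v'$ we assign a curve

$$z=(\xi,\alpha,\beta,g,r,h,y),$$

parametrized by a *phase* $s\in[0,R]$, as follows.

- The clock is $\xi=(\cos\Omega s,\sin\Omega s)$.
- The register $\beta$ moves linearly from $v$ to $v'$ during $[90,91]$.
- The label $(r,h,y)$ moves linearly from $\Lambda(v)$ to $\Lambda(v')$ during $[92,94]$.
- The register $\alpha$ moves linearly from $v$ to $v'$ during $[95,96]$.
- The entry $g$ is a triangular pulse supported on $[92,94]$. Its value at $93$ is $1/2$ for start edges, $-1/2$ for wait edges and $0$ for tile edges.

Registers and labels are constant outside the stated intervals. Concatenating the curves along a path gives a Lipschitz curve whose $k$-th *round* is the phase interval $[(k-1)R,kR]$. Let $S$ be the union of the images of all edge curves.

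### B. A cascade of two subsystems

Let $\eta>0$ be a sufficiently small absolute rational constant. All constants implicit in $O(\eta)$ are absolute. Choose a finite set $W$ of rational points, of polynomial size, at Hausdorff distance at most $\eta$ from $S$. Define

$$M=|\mathcal G|+10,\quad U=100M,\quad B=200U,\quad \nu=\frac M2-2\eta,\quad \tau_b=\frac{\eta}{6U},$$

$$\operatorname{cap}_w(z)=M-\|z-w\|\qquad(w\in W).$$

The function $\operatorname{cap}_w$ is concave and takes values in $[0,M]$ on $S$.

Three further positive constants $\tau_f$, $\tau_s\le\tau_f$ and $\delta\le\eta/M$ will be chosen small, in this order. They will be inverse polynomial in the size of the tile system and independent of $K$.

Every scalar state of the cascade obeys

$$\tau_j\dot x_j=-x_j+\ell_j+u_j+d_j,\qquad |d_j|\le\nu_j+\delta, \tag{4}$$

where the *drive* $\ell_j$ is zero or a positive multiple of another state. Put $Y=(y,\,100\xi,\,3b/2)$.

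The *passive* states have $|u_j|\le\delta$. They are listed below.

| State | Role | $\tau_j$ | $\ell_j$ | $\nu_j$ | Initial value |
|---|---|---|---|---|---|
| $\sigma$ | start request | $20$ | $0$ | $1$ | $-1$ |
| $\theta$ | timer | $100K$ | $0$ | $0$ | $1$ |
| $b$ | alarm | $\tau_b$ | $0$ | $1$ | $-1$ |
| $\xi\in\mathbb R^2$ | clock | $1$ | $\omega$ | $0$ | $(1,0)$ |
| $\hat m_w$, $w\in W$ | sensors | $\tau_s$ | $m_w$ | $\nu$ | $0$ |
| $\hat r$ | sensor | $\tau_s$ | $r$ | $3/4$ | $0$ |
| $\hat Y$ | sensors | $\tau_s$ | $Y$ | $B$ | $Y(0)$ |

The *actuated* states have $|u_j|\le U$ and $\ell_j=\nu_j=0$. For each of them we also name one scalar signal that it *reads*. Readings play no role in the dynamics; they describe the controllers of Proposition 3.3.

| State | $\tau_j$ | Reads | Initial value |
|---|---|---|---|
| $f$ | $\tau_f$ | $\sigma$ | $0$ |
| $\omega\in\mathbb R^2$ | $1$ | $f$ | $(1,\Omega)$ |
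| $\alpha,\beta$ | $1$ | $f$ | $\star$ |
| $g,r,h,y$ | $1$ | $f$ | $0$ |
| $c_w$ | $\tau_f$ | $f$ | $\operatorname{cap}_w(z(0))$ |
| $\chi$ | $\tau_f$ | $b$ | $0$ |
| $m_w$ | $\tau_f$ | $c_w+\chi$ | $0$ |
| $\pi_w$ | $\tau_f$ | $\hat m_w$ | $0$ |
| $p$, with one entry per entry of $Y$ | $\tau_f$ | $\sum_w\pi_w$ for the last entry, otherwise $\hat r$ | $Y(0)$ |

Subsystem $\Sigma_2$ consists of $\hat m,\hat r,\hat Y,\pi,p$, and $\Sigma_1$ consists of the other states. Thus $\Sigma_2$ does not influence $\Sigma_1$. The states can be ordered so that all drives and readings involve only earlier states. Under any admissible signals, $\|Y\|\le B$, $\|\dot z\|\le3U$ and $\|\dot p\|\le3U/\tau_f$.

Let $J$ be the rotation by $\pi/2$. The constraints of $\Sigma_1$ are

$$|\sigma-g|\le1,\qquad|\theta-h|\le1,\qquad\|\omega-(I+\Omega J)\xi\|\le0, \tag{5}$$

$$0\le m_w\le\operatorname{cap}_w(z),\qquad m_w\le M(1+b)\qquad(w\in W). \tag{6}$$

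The constraint of $\Sigma_2$ is

$$\|\hat Y-p\|\le B+1. \tag{7}$$

These are finitely many affine inequalities, each involving only one subsystem. They hold *with tolerance $\gamma$* if none is violated by more than $\gamma$.

### C. From tilings to controllers

**Lemma 3.2.** Let $\tau\dot x=-x+\ell$, and let $x^\circ$ be $L$-Lipschitz. If $\ell\ge x^\circ-c$ and $x(0)\ge x^\circ(0)-c$, then $x\ge x^\circ-c-\tau L$ at all times. The symmetric upper bound also holds.

*Proof.* The difference $e=x-x^\circ$ satisfies $\tau\dot e\ge-e-c-\tau L$. ∎

**Proposition 3.3.** If an infinite $K$-timed tiling exists, then (5)–(7) can be enforced with tolerance $\eta$ for all $t\ge0$. Passive states need no input. The input of each actuated state is bounded by $U/2$ and depends only on the time and the history of its reading. Readings may have errors of size $\delta$.

*Proof.* We write $o(1)$ for quantities bounded by $\tau_f+\delta$ times a polynomial in the size of the tile system. The bounds are uniform in $t$, $K$ and $\tau_s\le\tau_f$.

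*Following a column.* The controller of $f$ samples $\sigma$ at the times $(k-1)R+89$. Let $n\le\infty$ be the first $k$ with a nonnegative sample. At that instant the input of $f$ changes from $0$ to $1$. Any controller that reads $f$ can then tell, at time $(k-1)R+90$, whether $n\le k$.

Take the path that starts in round $n$ and follows column $n$ of the tiling, or that waits forever if $n=\infty$. Let $z^\circ(t)$ be its curve at phase $t$. Curves of edges with the same source agree up to phase $90$, so the readers of $f$ know $z^\circ$ and its right derivative causally. Put $\omega^\circ=(I+\Omega J)\xi^\circ$.

Each of $\omega,\alpha,\beta,g,r,h,y$ receives the input $x^\circ+\dot x^\circ$, where $x^\circ$ is its reference. Hence $z=z^\circ+o(1)$ and $\omega=\omega^\circ+o(1)$, which gives the last constraint in (5).

Between phases $89$ and $94$, $\sigma$ changes by at most $1/2+o(1)$. During the pulse we therefore have $\sigma\ge-1/2-o(1)$ on a start edge and $\sigma\le1/2+o(1)$ on a wait edge. Since $|\sigma|\le1+o(1)$, it follows that $|\sigma-g|\le1+o(1)$.

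For the timer, $\theta=e^{-t/(100K)}+o(1)$. Since $K\ge4$, this exponential is at least $1/4$ up to time $(K+1)R$ and at most $1/2$ from time $(K-1)R$ on. The tiling is $K$-timed, so during each round the labels of both endpoints satisfy $|\theta-h|\le1+o(1)$. Their convex combinations do as well.

*Sending the alarm.* Define

$$\chi^\circ=M\operatorname{sat}_{[0,1]}(5b+\tfrac12),\qquad m_w^\circ=\big(\operatorname{cap}_w(z^\circ)+\chi^\circ-M\big)^+ .$$

Give $c_w$ the input $\operatorname{cap}_w(z^\circ)$. Give $\chi$ the input $\chi^\circ$, evaluated at its reading of $b$. Give $m_w$ the input $\operatorname{sat}_{[0,M]}(\text{reading}-M)$. The references have Lipschitz constants independent of $\tau_f$, so Lemma 3.2 yields $m_w=m_w^\circ+o(1)$.

We have $0\le m_w^\circ\le\operatorname{cap}_w(z^\circ)$ and $m_w^\circ\le\chi^\circ\le M(1+b)+o(1)$. This gives (6). Moreover,

$$b\le-0.1\ \Rightarrow\ \max_wm_w^\circ=0,\qquad b\ge0.1\ \Rightarrow\ \max_wm_w^\circ\ge M-\eta=2\nu+3\eta. \tag{8}$$

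*Receiving the alarm.* By Lemma 3.2, the reading of $\hat m_w$ is within $\nu+\eta$ of $m_w^\circ$. Give $\pi_w$ the input $\operatorname{sat}_{[0,1]}((\text{reading}-\nu-\eta)/\eta)$. This input lies between

$$\operatorname{sat}_{[0,1]}\big((m_w^\circ-2\nu-2\eta)/\eta\big)\quad\text{and}\quad\operatorname{sat}_{[0,1]}(m_w^\circ/\eta).$$

Both bounds are Lipschitz in time, so $\pi_w$ obeys them up to $o(1)$. By (8), $\sum_w\pi_w$ is $o(1)$ when $b\le-0.1$, and is at least $1-o(1)$ when $b\ge0.1$.

Give the last entry of $p$ the input $\operatorname{sat}_{[-2/3,2/3]}(4\cdot\text{reading}-2)$. It equals $-2/3$ when $b\le-0.1$ and $2/3$ when $b\ge0.1$. In all cases it is within $5/6+o(1)$ of $3b/2$.

*Estimating the clock and the colors.* The entries of $p$ belonging to $100\xi$ receive the known signal $100\xi^\circ(t)$.

Each entry belonging to $y$ samples $\hat r$ at the times $kR$. Up to an error $3/4+o(1)$, the sample is $0$ for $k<n$, $1$ for $k=n$, and $2$ for $k>n$. Thus the first index $k_*$ with a sample above $1$ is $n$ or $n+1$.

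Write $y_a^\circ$ for the reference corresponding to start round $a$, so that $y_\infty^\circ=0$. In round $k$, form the candidate set

$$\{k_*-1,k_*\}\ \text{ if }k_*<k,\qquad\{k-1,k,\infty\}\ \text{ otherwise},$$

discarding the index $0$. The controller knows this set at the start of the round. Throughout the round, the true reference equals $y_a^\circ$ for some candidate $a$.

The references of any two candidates differ by at most $2$. At the ends of rounds this follows from (3) and $\|y(v)\|\le2$, and in between it follows by convexity. The controller applies the midpoint of the largest and smallest candidate values of its entry. This input is within $1$ of the true reference.

Lemma 3.2 now gives $\|p-Y\|\le1+o(1)$ and $\|\hat Y-Y\|\le B+o(1)$, which yields (7). Choosing $\tau_f$ and $\delta$ small makes every violation at most $\eta$. ∎

### D. From controllers to tilings

Throughout this subsection, let $H<\infty$ and $T=202(H+1)$. We use only disturbances with $|d_j|\le\nu_j$.

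**Assumption 3.4.** The inputs of $\Sigma_1$ depend causally on its disturbances, and those of $\Sigma_2$ depend causally on its forcing $(\ell_j+d_j)_j$. For all disturbances with $|d_j|\le\nu_j$, the constraints (5)–(7) hold on $[0,T]$ with tolerance $12\eta$.

**Lemma 3.5.** Let $t\le T-1$. Suppose two trajectories of $\Sigma_1$, one of them marked with primes, satisfy

$$|r-r'|\le3/2,\qquad|m_w-m'_w|\le2\nu\quad(w\in W)$$

on $[0,t]$. Then $\|Y(t)-Y'(t)\|\le2.1$.

*Proof.* For each sensor, the two drives differ by at most $2\nu_j$ on $[0,t]$. Choose the sensor disturbances so that, in both runs, the forcing is the average of the two drives. Set the other disturbances of $\Sigma_2$ to zero. Then $p(t)$ is the same in both runs.

In the first run, continue with disturbance $B$ on $\hat Y_j$ during $[t,t+\Delta]$, where $\Delta\le1$. If $L$ bounds $\|\dot Y\|$, then

$$\hat Y_j(t+\Delta)\ge Y_j(t)+B-L\Delta-\delta-6Be^{-\Delta/\tau_s},$$

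$$p_j(t+\Delta)\le p_j(t)+3U\Delta/\tau_f .$$

Choose $\Delta$, and then $\tau_s$, so that the four error terms sum to at most $\eta$. Constraint (7) gives $Y_j(t)-p_j(t)\le1+13\eta$.

The same argument applies with disturbance $-B$, and to the second run. Hence $\|Y(t)-Y'(t)\|\le2+26\eta\le2.1$. ∎

Call a trajectory of $\Sigma_1$ *quiet* if the disturbance on $b$ is constantly $-1$.

**Lemma 3.6.** On a quiet trajectory, $\operatorname{dist}(z(t),S)\le31\eta$ for all $t\le T-2$.

*Proof.* Otherwise $\|z(t)-w\|>30\eta$ for every $w\in W$. Consider a second trajectory in which the disturbance on $b$ switches to $+1$ at time $t$. By causality, the two trajectories coincide on $[0,t]$.

During $[t,t+2\tau_b]$, each of $z,z'$ moves by at most $\eta$. Thus $|r-r'|\le2\eta$. By (6), both $m_w$ and $m'_w$ lie in $[-12\eta,\,M-17\eta]$, an interval of length less than $2\nu$.

Lemma 3.5 therefore applies at time $t+2\tau_b$. At that time, however,

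$$\tfrac32|b-b'|=3(1-e^{-2})+O(\eta)>2.5,$$

which is a contradiction. ∎

**Lemma 3.7.** On a quiet trajectory, the continuous phase $s(t)=\Omega^{-1}\arg\xi(t)$ with $s(0)=0$ satisfies $0.9\le\dot s\le1.1$ on $[0,T-2]$. Moreover, there is a path from $\star$ such that, for $t\le T-2R$, the entries $(g,r,h,y)(t)$ are within $O(\eta)$ of those of its curve at phase $s(t)$.

*Proof.* By Lemma 3.6, $\xi$ is within $O(\eta)$ of the unit circle. By (4) and (5), $\dot\xi=\Omega J\xi+O(\eta)$. Hence $\dot s=1+O(\eta)$. In particular, each round in progress by time $T-2R$ ends before $T-2$. Also, any point of $S$ within $31\eta$ of $z(t)$ has phase $s(t)+O(\eta)$ modulo $R$.

On $S$, the register $\alpha$ is an integer at phases outside $(95,96)$. By continuity, $\alpha(t)$ stays within $31\eta$ of a single vertex $v_{k-1}$ while

$$(k-1)R-4\le s(t)\le(k-1)R+94.5 .$$

The initial condition gives $v_0=\star$.

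Similarly, $\beta(t)$ stays near a single vertex while $(k-1)R+91.5\le s(t)\le kR+89.5$. That vertex is $v_k$, because $\alpha=\beta$ on $S$ at phases near $0$.

Put $s_k=s(t)-(k-1)R$, and consider a point of $S$ within $31\eta$ of $z(t)$.

- If $s_k\in[91.5,94.5]$, its registers are $(v_{k-1},v_k)$. Hence $v_{k-1}\to v_k$ is an edge, and the point lies on the curve of this edge.
- If $s_k\in[0,91.5]$, it has $g=0$ and label $\Lambda(\alpha)=\Lambda(v_{k-1})$.
- If $s_k\in[94.5,R]$, it has $g=0$ and label $\Lambda(\beta)=\Lambda(v_k)$.

The claim follows because $g$ and the labels are $3/2$-Lipschitz in the phase. ∎

**Proposition 3.8.** Under Assumption 3.4, there is a loosely $K$-timed tiling of height $H$.

*Proof.* For $1\le n\le H$, define the $n$-th quiet trajectory as follows. The disturbance on $\sigma$ is $-1$ until the phase reaches $(n-1)R$, and $+1$ afterwards. Causality makes this well defined. Each of these trajectories completes $H$ rounds before time $T-2R$.

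*Columns.* In rounds $k<n$ we have $\sigma=-1+O(\eta)$, so (5) excludes a start edge. In round $n$, at least $84$ time units pass before the pulse peaks. At the peak $\sigma>0.9$, so (5) excludes a wait edge. The path of Lemma 3.7 therefore starts exactly in round $n$. It supplies tiles $q(n,k)$, $n\le k\le H$, with the correct first tile and with consecutive tiles related by $V$.

*Colors.* Let $n<H$, and compare trajectories $n$ and $n+1$, marking the latter with primes. Both are quiet, so (6) gives $m_w,m'_w=O(\eta)$.

As long as $|r-r'|\le3/2$, Lemma 3.5 gives $\|\xi-\xi'\|\le0.021$. The angle between the two clocks is then less than $1/32$. By continuity, $|s-s'|\le1/2$.

At equal phases, the $r$-entries of the two path curves differ by at most $1$, and both are $1/2$-Lipschitz in the phase. Consequently

$$|r-r'|\le5/4+O(\eta)<3/2 .$$

So $|r-r'|$ never reaches $3/2$, and Lemma 3.5 applies up to time $T-2R$.

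Now let $n+1\le k\le H$, and take the time at which $s=kR$. Since $|s'-kR|\le1/2$, both path curves carry the labels of their $k$-th vertices. The $y$-parts of these labels differ by at most $2.1+O(\eta)<3$. By (3), $\operatorname{right}(q(n,k))=\operatorname{left}(q(n+1,k))$.

*Timing.* Phase $kR$ is reached at a time $t\in[90k,112k]$, and $\theta(t)=e^{-t/(100K)}+O(\eta)$. If $q(n,k)$ is early, (5) gives $\theta(t)\ge1/4-O(\eta)$. Then $t\le140K$, so $k\le2K$. If $q(n,k)$ is late, (5) gives $\theta(t)\le1/2+O(\eta)$. Then $t\ge68K$, so $k\ge K/2$. ∎

## IV. Room Temperature Regulation

The cascade has one-way couplings and constraints involving several states, and its controllers read other states. We now remove these three features.

**Proposition 4.1.** From a tile system one can compute, in polynomial time, a rational $\varepsilon>0$ and a building with rational data. One heat capacity equals $100K$, while $\varepsilon$ and all other data are independent of $K\ge4$. The following hold.

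1. If an infinite $K$-timed tiling exists, Problem 2.3 has answer Yes for every $T\le\infty$.
2. If no loosely $K$-timed tiling of height $H$ exists, it has answer No for every $T\ge202(H+1)$.

*Proof.* Let $X$ bound all states of (4). Let $\Gamma\ge1$ bound, for each inequality in (5)–(7), the sum of the absolute values of its linear coefficients. Decrease $\delta$ so that $\delta\le\eta/(4\Gamma)$. All bounds on states and speeds used below are independent of $K$, since $100K\ge1$.

*Step 1: Mirrors and readings.* For each state $x_j$ of (4), add a *mirror* $\check x_j$. It has time constant $\tau_m$, initial value $-x_j(0)$ and input bound $X$, and it reads $x_j$. Reduce the input bounds of the original actuated states to $U/2$.

Whenever a state reads a signal $\varsigma_j$, give it the drive $\mu\varsigma_j$. Choose $\mu>0$ so small that these drives are always bounded by $\delta/2$. Every reading is a sum of earlier states, so the couplings remain acyclic and nonnegative.

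Choose $\delta'>0$ with $3\delta'\le\min(1,\mu)\,\delta/2$. The building will have the disturbance bounds $\nu_j+\delta'$, where $\nu_j=0$ for all added states. In Steps 1 and 2 we allow the larger bounds $\nu_j+3\delta'$.

A controller that sees only its own state and past inputs knows

$$F_j(t)=\tau_j\big(x_j(t)-x_j(0)\big)+\int_0^t(x_j-u_j)=\int_0^t(\mu\varsigma_j+d_j).$$

On $[k\Delta',(k+1)\Delta')$, $k\ge1$, let it use the reading

$$\frac{F_j(k\Delta')-F_j((k-1)\Delta')}{\mu\Delta'},$$

and on $[0,\Delta')$ let it use the known value $\varsigma_j(0)$. If $L$ bounds the speeds of the signals being read, the error is at most $2L\Delta'+3\delta'/\mu$. This is at most $\delta$ for small $\Delta'$.

The controllers of Proposition 3.3 can thus be implemented from the own state alone. The added drive and disturbance together fit within the allowance $\delta$ in (4). Because readings are sampled, each controller satisfies Definition 2.1, and any interconnection (1) of the controlled states is well posed.

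Give each mirror the input $\operatorname{sat}_{[-X,X]}(-\text{reading})$. For small $\tau_m$, Lemma 3.2 yields

$$\Gamma|x_j+\check x_j|\le\Gamma(2\delta+\tau_mL)\le\eta. \tag{9}$$

*Step 2: Interval tasks.* For each inequality $a_0+\sum_ja_jx_j\ge0$ in (5)–(7), add a *check* state with drive

$$\sum_{a_j>0}a_jx_j+\sum_{a_j<0}|a_j|\check x_j$$

and lower limit $-a_0-4\eta$. For each mirror, add a check state with drive $\Gamma(x_j+\check x_j)$ and interval $[-3\eta,3\eta]$.

Each check state starts at the value of its drive and has input bound $\delta'$. By Lemma 3.2, a sufficiently small time constant keeps it within $\eta$ of its drive, whatever the controllers do.

Let $X'$ bound all states of the enlarged network. Put every interval endpoint not yet specified at $\pm(X'+1)$. The following two implications hold.

- **(a)** If (5)–(7) hold with tolerance $\eta$ and (9) holds, all interval tasks have robustness at least $\eta$. Indeed, an inequality check is at least $-a_0-3\eta$, and a mirror check has absolute value at most $2\eta$.
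- **(b)** If all interval tasks have robustness at least $-\eta$, then (5)–(7) hold with tolerance $11\eta$. Indeed, the mirror checks give $\Gamma|x_j+\check x_j|\le5\eta$, and the drive of an inequality check is at least $-a_0-6\eta$.

*Step 3: Symmetric heat exchange.* After ordering its $N$ states, the network reads

$$\tau_j\dot x_j=-x_j+\sum_{l<j}a_{jl}x_l+u_j+d_j,\qquad a_{jl}\ge0. \tag{10}$$

For $\lambda\ge1$, define

$$\tilde x_j=\lambda^{N-j}x_j,\qquad C_j=\tau_j,\qquad\kappa_{jl}=\kappa_{lj}=\lambda^{l-j}a_{jl}\ \ (l<j),\qquad\kappa_j=1-\sum_{l\ne j}\kappa_{jl}.$$

Scale the input bounds, disturbance bounds and intervals of state $j$ by $\lambda^{N-j}$ as well. In the original coordinates, equation (2) for $\tilde x$ is equation (10) with the additional term

$$\beta_j(x)=\sum_{l>j}\lambda^{2(j-l)}a_{lj}x_l .$$

Choose $\lambda$ so large that all $\kappa_j$ are positive and $|\beta_j(x)|\le\delta'$ whenever $\|x\|\le X'+1$.

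The input intervals are still symmetric about zero. Shift each to start at zero, and shift temperatures, initial values and task intervals by the corresponding steady state. This steady state does not depend on the heat capacities. The result is a building. We set $\varepsilon=\delta'$, so that $\varepsilon\le\eta$.

*Proof of 1.* Use the thermostats of Step 1, with zero input in the coordinates (10) for passive and check states. While $\|x\|\le X'+1$, any trajectory of the building, with disturbance bounds increased by $\varepsilon$, is a trajectory of (10) with $|d_j|\le\nu_j+3\delta'$. It then satisfies $\|x\|\le X'$, so this description remains valid forever.

Proposition 3.3, (9) and (a) give robustness at least $\eta$ in the coordinates $x$. All scale factors are at least one, so the same holds for the temperatures.

*Proof of 2.* Suppose some thermostats keep the robustness at least $-\varepsilon$ on $[0,202(H+1)]$. Given disturbances $|d_j|\le\nu_j$, solve (10) under these thermostats one state at a time, using Definition 2.1.

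The resulting $x$ is also a trajectory of the building, for the admissible disturbances $d_j-\beta_j(x)$. By (b), it satisfies (5)–(7) with tolerance $11\eta$.

For the actuated states of (4), regard $u_j+\mu\varsigma_j$ as the input. It is bounded by $U$. Readings never cross between $\Sigma_1$ and $\Sigma_2$, and mirrors and checks do not drive the original states in (10). The inputs therefore have the causal dependence required by Assumption 3.4. Proposition 3.8 gives a loosely $K$-timed tiling of height $H$, a contradiction.

*Complexity.* There are polynomially many states. The constants are chosen in a fixed number of stages, each bounded by an explicit polynomial in the size of the tile system, the earlier constants and their inverses. The powers of $\lambda$ and the steady-state shift have polynomial bit length and are computable in polynomial time. ∎

## V. Limits of Compositional Synthesis

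We use the standard encoding of computations by tiles [23]. Consider a nondeterministic Turing machine with a one-sided blank tape that begins with two fixed idle steps.

The tile $q(n,k)$ records the content of cell $n$ before and after step $k$, including the head and state if present. It also records the transition applied there and whether $n=1$. Its colors record the state and direction of a head crossing the corresponding side, and tiles of cell $1$ allow no crossing on the left. The relation $V$ matches consecutive contents and preserves the mark of cell $1$.

The head cannot reach cell $k$ by step $k\ge2$, so the diagonal tiles are fixed. Thus tilings of height $H$ correspond exactly to runs with $H$ steps.

### A. Unbounded-time tasks

Let $\mathcal M_1,\mathcal M_2,\dots$ be a standard enumeration of deterministic Turing machines, run on empty input.

**Theorem 5.1.** There are a rational $\varepsilon>0$ and a building with rational data, all fixed except for one heat capacity $C$, such that the following hold for $C=100\cdot8^e$ and every $e\ge1$.

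1. If $\mathcal M_e$ does not halt, Problem 2.3 with $T=\infty$ has answer Yes.
2. If $\mathcal M_e$ halts, it has answer No for all sufficiently large $T$, including $T=\infty$.

The same statement holds for a cascade of two stable, fully actuated subsystems (1) with polyhedral local tasks, in which one time constant is varied.

*Proof.* Consider the following fixed machine. After its two idle steps, it repeatedly either marks a cell and moves right, or ends this counting phase. Tiles applying the first kind of transition are early, and tiles applying the second kind are late.

If counting ends at step $k$, the machine recovers $k$ from its marks. It then finds the $e\ge1$ with

$$8^e/2\le k\le2\cdot8^e+1 .$$

These intervals are disjoint, so $e$ is unique if it exists. The machine simulates $\mathcal M_e$. It stops if the simulation halts or if no such $e$ exists.

Apply Proposition 4.1 to the resulting tile system, with $K=8^e$.

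If $\mathcal M_e$ does not halt, ending the count at step $K$ gives an infinite $K$-timed tiling.

Suppose $\mathcal M_e$ halts. In a loosely $K$-timed tiling of height greater than $2K+1$, counting ends at a step in $[K/2,2K+1]$. There are finitely many such runs, and each of them stops. Hence loosely $K$-timed tilings have bounded height. This proves the statement for the building.

For the cascade, use (4) with disturbance bounds $\nu_j+\delta/2$, relax every inequality in (5)–(7) by $6\eta$, and take $\varepsilon=\delta/2$. The system matrix is triangular with negative diagonal. Proposition 3.3 gives robustness at least $5\eta$ in the first case. In the second case, local controllers with robustness at least $-\varepsilon$ would satisfy Assumption 3.4, contradicting Proposition 3.8. ∎

In particular, no algorithm approximates the optimal worst-case robustness of this building to within $\varepsilon/2$ for every value of $C$.

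### B. Bounded-time tasks

**Theorem 5.2.** For buildings with $T<\infty$ and all data written in binary, Problem 2.3 is NEXP-hard under polynomial-time reductions.

*Proof.* Fix a language in NEXP and an input word. Construct a machine of polynomial size that idles twice, writes the word, and runs a nondeterministic exponential-time decider for the language. It loops forever upon acceptance and stops upon rejection.

One can compute an integer $H$, of polynomial bit length, such that every rejecting run has fewer than $H$ steps. Declare no tile early or late, and take $K=4$.

If the word belongs to the language, there is an infinite tiling. Otherwise there is no tiling of height $H$. Apply Proposition 4.1 with $T=202(H+1)$. ∎

### C. Assume-guarantee contracts

A contract-based design is justified by a finite object: the contracts, together with evidence of their local realizability and mutual compatibility. Accordingly, call any algorithm that takes a building and a finite string, and either accepts or rejects, a *certificate system*. It is *sound* if acceptance implies that some thermostats satisfy all tasks with $T=\infty$. We place no restriction on the contract language, the composition rule or the time spent checking.

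**Corollary 5.3.** For every sound certificate system, there are infinitely many values of $C$ for which the building of Theorem 5.1 is a Yes instance but has no accepted certificate.

*Proof.* By soundness and Theorem 5.1, no index $e$ of a halting machine has an accepted certificate. The indices that have one form a recursively enumerable set. If this set omitted only finitely many indices of nonhalting machines, the complement of the halting problem would be recursively enumerable, which is false. ∎

The controllers sought in [1] are memoryless. For buildings, funnels describe that class exactly. The argument is the usual one for cooperative systems; compare [24]. Write (2) as $C\dot x=Ax+u+d$, where $C$ now denotes the diagonal matrix of capacities.

**Proposition 5.4.** Suppose thermostats $u_j=k_j(t,x_j)$, continuous and locally Lipschitz in $x_j$, achieve robustness at least $\rho$. Then there are $C^1$ curves $\underline x,\overline x$ with $\underline x(0)\le x(0)\le\overline x(0)$ and

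$$x^{\min}+\rho\mathbf 1\le\underline x\le\overline x\le x^{\max}-\rho\mathbf 1,$$

$$C\dot{\underline x}\le A\underline x+\bar u-\bar d,\qquad C\dot{\overline x}\ge A\overline x+\bar d .$$

Conversely, such curves yield thermostats of this class with robustness at least $\rho-\gamma$, for every $\gamma>0$.

*Proof.* The closed loop is cooperative. By the comparison principle, its trajectories for $d=-\bar d$ and $d=\bar d$ are ordered. They have the stated properties because $0\le u\le\bar u$.

Conversely, let $k_j$ decrease linearly from $\bar u_j$ at $\underline x_j-\gamma$ to $0$ at $\overline x_j+\gamma$, and saturate it outside this interval. Suppose all neighbors of room $j$ lie in their widened funnels. Since $(A\mathbf 1)_j=-\kappa_j$, at either edge of its own widened funnel room $j$ moves inward, relative to that edge, at speed at least $\gamma\kappa_j/C_j$. Hence no room can be the first to reach an edge. ∎

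## VI. Conclusions

We showed that decentralized synthesis with bounded inputs, bounded disturbances and controller memory is undecidable for linear room temperature networks, even with a fixed margin and a single free parameter. Its bounded-time version is NEXP-hard. Funnel contracts are complete, up to a margin, for memoryless Lipschitz thermostats, but no sound and checkable framework is complete for thermostats with memory over unbounded time.

The buildings in our proof have a purpose-built graph and parameters of very different magnitudes. We have not settled the problem for rings or for networks of identical rooms.

## References

[1] S. Liu, A. Saoud, P. Jagtap, D. V. Dimarogonas, and M. Zamani, "Compositional synthesis of signal temporal logic tasks via assume-guarantee contracts," arXiv:2203.10041, 2022.

[2] A. Saoud, A. Girard, and L. Fribourg, "Assume-guarantee contracts for continuous-time systems," *Automatica*, 2021.

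[3] S. Liu, A. Saoud, and D. V. Dimarogonas, "Controller synthesis of collaborative signal temporal logic tasks for multi-agent systems via assume-guarantee contracts," arXiv:2309.13499.

[4] K. Ghasemi, S. Sadraddini, and C. Belta, "Compositional synthesis of decentralized robust set-invariance controllers for large-scale linear systems," arXiv:1909.06425, 2019.

[5] W. Lin and E. Bitar, "Design of robust decentralized controllers via assume-guarantee contracts," arXiv:2012.03328, 2020.

[6] A. Rantzer, "Scalable control of positive systems," *European Journal of Control*, 2015.

[7] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," *HSCC*, 2017.

[8] O. Cherkaoui Dekkaki, S. Belamfedel Alaoui, O. Reynaud, M. Maghenem, A. Iovine, and A. Saoud, "Invariance is compositional for continuous-time systems: From sleekness to Lebesgue density," arXiv:2609.36539, 2026.

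[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM Journal on Control*, 1968.

[10] C. H. Papadimitriou and J. N. Tsitsiklis, "Intractable problems in control theory," *SIAM Journal on Control and Optimization*, 1986.

[11] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, 2000.

[12] G. L. Peterson and J. H. Reif, "Multiple-person alternation," *FOCS*, 1979.

[13] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," *FOCS*, 1990.

[14] P. Madhusudan and P. S. Thiagarajan, "Distributed controller synthesis for local specifications," *ICALP*, 2001.

[15] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126, 2026.

[16] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Mathematics of Operations Research*, 2002.

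[17] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the decidability of reachability in linear time-invariant systems," *HSCC*, 2019.

[18] J. Y. Halpern and Y. Moses, "Knowledge and common knowledge in a distributed environment," *Journal of the ACM*, 1990.

[19] D. Berwanger and M. van den Bogaard, "Consensus game acceptors," *Developments in Language Theory*, 2015.

[20] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Transactions on Information Theory*, 1956.

[21] D. Gottesman and S. Irani, "The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems," *FOCS*, 2009.

[22] A. Donzé and O. Maler, "Robust satisfaction of temporal logic over real-valued signals," *FORMATS*, 2010.

[23] P. van Emde Boas, "The convenience of tilings," in *Complexity, Logic, and Recursion Theory*, 1997.

[24] P.-J. Meyer, A. Girard, and E. Witrant, "Robust controlled invariance for monotone systems: Application to ventilation regulation in buildings," *Automatica*, 2016.
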